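# Generalization Bounds for Arbitrary Function Classes: Shattered Boxes and Exact Large-deviation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact large-deviation rate of the uniform gap between expected and empirical risk, for every bounded function class and every distribution. To our knowledge, this was available only for Glivenko–Cantelli classes. The result comes from a structure theorem. Call a set-valued map a *shattered box* if, on almost every sample, the class produces every vector of values that the map allows. We prove that on a large sample every bounded class is a finite union of shattered boxes, up to any prescribed $\ell_1$ error and outside an event of any prescribed exponential rate. A finite-sample version holds with constants that depend on neither the class nor the distribution. We also obtain closed formulas for the growth rate of the covering numbers, and show that the limiting Rademacher complexity is exactly the radius at which this rate vanishes.

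## 1 Introduction

A generalization bound estimates the probability that some function of a class has an empirical risk far from its expected risk. The usual argument replaces the class by a finite cover and applies a deviation inequality to each member [Vapnik, 1998]. This is sharp at the exponential scale when the covering numbers grow subexponentially in the sample size. When they grow exponentially, as they do for a class that can memorize a fixed fraction of its sample, the union bound loses a term of the same order as the exponent. This paper replaces the points of the cover by boxes, for which no such loss occurs.

### 1.1 Motivation

Zhang [2013] asks for the true form of the exponent in the large-deviation case. That paper proposes exponents $\beta\xi^\gamma$ with $\gamma<2$, and hence rates $N^{-1/\gamma}$. It also asks whether covering numbers bound the expected Rademacher complexity from below (its Question Q2). Its Theorem 6.1 asserts uniform convergence whenever the entropy grows at most linearly in $N$.

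The two assertions cannot hold as stated. By the central limit theorem, one function of positive variance rules out a gap of order $o(N^{-1/2})$. Moreover, *every* bounded class has at most linear entropy, including classes whose gap does not tend to zero. The second assertion does, however, raise a natural question. What happens under that hypothesis, that is, for an arbitrary bounded class?

### 1.2 Overview of Main Results

We answer this question in three steps.

1. **Structure.** For every class, distribution and $k$, there are $e^{O(k)}$ boxes, each nearly shattered on samples of size $k$, that nearly cover the class at all sample sizes beyond a constant multiple of $k$ (Theorem 3.1). In the limit, finitely many exactly shattered boxes suffice (Theorem 3.2).
2. **Exact generalization bounds.** The gap always satisfies a large deviation principle (Theorem 4.1). We identify the best bound at every exponential confidence level (Theorem 4.2) and give a finite-sample counterpart (Theorem 4.3).
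3. **Complexity measures.** We compute the growth rates of the covering number and of its expectation (Theorem 5.1). We deduce an exact relation between entropy and Rademacher complexity (Theorem 5.2).

### 1.3 Organization of the Paper

Section 2 gives the definitions and reviews earlier work. Sections 3, 4 and 5 follow the three steps above. Section 6 returns to asymptotic convergence, and Section 7 concludes. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathrm P$ be a distribution on a standard Borel space $\mathcal Z$, and let $\mathbf Z_1^N=(z_1,\dots,z_N)$ be an i.i.d. sample. Let $\mathcal F$ be a nonempty countable class of measurable loss functions with range $[0,1]$. Countability is the usual measurability convention, and any bounded range reduces to $[0,1]$ by an affine map. Write
$$\mathrm Ef=\int f\,d\mathrm P,\qquad \mathrm E_Nf=\frac1N\sum_{n=1}^Nf(z_n),\qquad D_N=\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|.$$

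### 2.2 Complexity Measures of Function Classes

The *trace* $\mathcal F(\mathbf Z_1^N)$ is the closure of $\{(f(z_1),\dots,f(z_N)):f\in\mathcal F\}$. On $\mathbb R^N$ we use the distance $d(u,v)=\frac1N\sum_n|u_n-v_n|$. The *excess* of a set $T$ over a set $T'$ is
$$\operatorname{ex}(T,T')=\sup_{u\in T}d(u,T').$$

The covering number $\mathcal N(T,\xi)$ is the least number of closed $d$-balls of radius $\xi$, with arbitrary centers, that cover $T$. With independent uniform signs $\sigma_n$, the empirical Rademacher complexity is
$$\mathcal R_N(\mathcal F)=\mathrm E_\sigma\sup_{f\in\mathcal F}\frac1N\sum_{n=1}^N\sigma_nf(z_n).$$

Let $\mathcal C$ be the compact space of nonempty closed subsets of $[0,1]$ with the Hausdorff distance $d_H$.

**Definition 2.1** *A box is a measurable map $K:\mathcal Z\to\mathcal C$. Put $K(\mathbf Z_1^N)=\prod_nK(z_n)$. The box is shattered by $\mathcal F$ if, for every $N$,*
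$$K(\mathbf Z_1^N)\subset\mathcal F(\mathbf Z_1^N)\quad\text{almost surely}.$$
*The family of shattered boxes is denoted by $\mathcal K(\mathcal F)$.*

Each $f\in\mathcal F$ gives a shattered box $z\mapsto\{f(z)\}$. Wider boxes describe where, and by how much, the class can memorize.

**Example 2.2** Let $\mathrm P$ be uniform on $[0,1]$ and $0<p<1$. Let $\mathcal F$ consist of the indicators of finite unions of rational intervals in $[0,p]$. The box equal to $\{0,1\}$ on $[0,p]$ and to $\{0\}$ elsewhere is shattered. Almost surely $D_N=\max\{p,\mathrm E_N\mathbf 1_{[0,p]}\}$.

### 2.3 Classical Results

A class is *Glivenko–Cantelli* if $D_N\to0$. Vapnik and Chervonenkis [1981] showed that this is equivalent to sublinear entropy at every radius. Talagrand [1987] showed that it fails exactly when almost all samples from some set of positive measure are shattered at two fixed levels. For binary classes, Vapnik [1998, Chapter 3] identifies the measure of such a set with the entropy rate. Steele [1978] obtained the existence of the limiting gap and entropy rate for classes of sets by subadditivity.

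At finite sample sizes, Elton [1983] and Mendelson and Vershynin [2003] find large shattered cubes, with a constant loss in scale. Aiyer et al. [2026] and Alon et al. [2026] reach the optimal scale in the distribution-free setting. These shattering results locate one obstruction inside a class. Ours describe the whole trace.

Wu [1994] proved that the empirical measure satisfies Sanov's large deviation principle in $\ell_\infty(\mathcal F)$ exactly when $\mathcal F$ is totally bounded in $L_2(\mathrm P)$ and Glivenko–Cantelli. For other classes, concentration inequalities such as that of Bousquet [2002] give upper bounds on the tails.

We use two standard theorems [Dembo and Zeitouni, 1998, Sections 2.2 and 6.2].

- **Cramér's theorem.** For bounded $g$, put $\Lambda_g^*(\xi)=\sup_{\theta\ge0}\{\theta\xi-\ln\mathrm Ee^{\theta g}\}$. Then $\frac1N\ln\Pr\{\mathrm E_Ng\ge\xi\}$ is at most $-\Lambda_g^*(\xi)$ and converges to it.
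- **Sanov's theorem.** The empirical measure $\mathrm P_N$ satisfies the large deviation principle with rate $\mathrm{KL}(\cdot\|\mathrm P)$, in the topology generated by bounded measurable functions. The sublevel sets of this rate are compact.

## 3 Covering by Shattered Boxes

We begin with the finite-sample theorem.

**Theorem 3.1** *For every $\eta\in(0,1)$ there is a constant $C=C(\eta)\ge1$ with the following property. For every $\mathcal F$, $\mathrm P$ and $k\ge1$, there are boxes $K_1,\dots,K_J$ with $J\le e^{Ck}$ such that, for every $j$,*
$$\Pr\Big\{\operatorname{ex}\big(K_j(\mathbf Z_1^k),\mathcal F(\mathbf Z_1^k)\big)>\eta\Big\}\le e^{-k/\eta},\tag{1}$$
*and, for every $N\ge Ck$,*
$$\Pr\Big\{\operatorname{ex}\Big(\mathcal F(\mathbf Z_1^N),\bigcup_{j\le J}K_j(\mathbf Z_1^N)\Big)>\eta\Big\}\le e^{-N/\eta}.\tag{2}$$

The boxes are chosen before the sample is drawn. Inequality (2) says that they cover the class. Inequality (1) says that they waste nothing, because the class fills each of them on a sample smaller by a constant factor. The exponential order of $J$ is optimal (Remark 5.3).

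For a fixed class, the approximation in (1) can be removed.

**Theorem 3.2** *For every $\mathcal F$, $\mathrm P$ and $\eta\in(0,1)$, there are finitely many shattered boxes $K_1,\dots,K_J\in\mathcal K(\mathcal F)$ for which (2) holds for all sufficiently large $N$.*

Thus the trace almost surely contains $\bigcup_jK_j(\mathbf Z_1^N)$, and with probability at least $1-e^{-N/\eta}$ it lies within $\eta$ of this union.

Both theorems are proved in Appendix A. They are in the spirit of hypergraph containers [Balogh et al., 2015, Saxton and Thomason, 2015] and of the limit theory of hereditary graph properties [Hatami et al., 2018]. The proof conditions on a few coordinates to weaken correlations, an idea of Montanari [2008] and Raghavendra and Tan [2012]. As in Austin [2020], this is combined with a transportation inequality and a bound on mutual information.

## 4 Exact Generalization Bounds

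Let $\mathcal F^\pm=\{\pm(f-\mathrm Ef):f\in\mathcal F\}$, so that $D_N=\sup_{f\in\mathcal F^\pm}\mathrm E_Nf$. Section 3 applies to this class after rescaling its range $[-1,1]$. Define its *envelopes* and their largest mean by
$$\mathcal H=\{z\mapsto\max K(z):K\in\mathcal K(\mathcal F^\pm)\},\qquad \Delta(Q)=\sup_{g\in\mathcal H}\int g\,dQ\quad(Q\ll\mathrm P).$$
Put $\Delta=\Delta(\mathrm P)$.

### 4.1 Large-deviation Case

**Theorem 4.1** *For every $\mathcal F$ and $\mathrm P$, the following statements hold.*

*(a) $D_N\to\Delta$ almost surely.*

*(b) $D_N$ satisfies the large deviation principle with speed $N$ and good rate function*
$$I(\xi)=\inf\{\mathrm{KL}(Q\|\mathrm P):\Delta(Q)=\xi\}.$$

*(c) At every continuity point of the nondecreasing function $I_+=\inf_{g\in\mathcal H}\Lambda_g^*$,*
$$\lim_{N\to\infty}\frac1N\ln\Pr\{D_N>\xi\}=-I_+(\xi).$$

**Proof.** By Definition 2.1, every $g\in\mathcal H$ satisfies
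$$D_N\ge\mathrm E_Ng\quad\text{almost surely}.\tag{3}$$
Given $\eta$, Theorem 3.2 provides $g_1,\dots,g_J\in\mathcal H$ such that, with $\Delta_\eta(Q)=\max_j\int g_j\,dQ$,
$$\Pr\{D_N>\Delta_\eta(\mathrm P_N)+\eta\}\le e^{-N/\eta}\quad\text{for large }N.\tag{4}$$
Part (a) follows from the strong law of large numbers and the Borel–Cantelli lemma.

For (c), inequality (4) gives
$$\Pr\{D_N>\xi\}\le Je^{-NI_+(\xi-\eta)}+e^{-N/\eta}.$$
By (3) and Cramér's theorem, the lower limit in (c) is at least $-I_+(\xi+\eta)$. Let $\eta\to0$.

For (b), we first claim that
$$0\le\Delta(Q)-\Delta_\eta(Q)\le\eta\qquad\text{whenever }\mathrm{KL}(Q\|\mathrm P)<1/\eta.\tag{5}$$
Otherwise, for some $g\in\mathcal H$, the open set $\{Q':\int g\,dQ'>\Delta_\eta(Q')+\eta\}$ contains $Q$. Sanov's lower bound for this set contradicts (3) and (4).

By (5), $\Delta(\cdot)$ is continuous on each compact sublevel set of $\mathrm{KL}(\cdot\|\mathrm P)$. Hence $I$ has compact sublevel sets.

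Let $F\subset\mathbb R$ be closed, and let $F^\eta$ be its closed $\eta$-neighborhood. For large $N$,
$$\Pr\{D_N\in F\}\le\Pr\{\Delta_\eta(\mathrm P_N)\in F^\eta\}+e^{-N/\eta}.$$
Sanov's upper bound and (5) give
$$\limsup_{N\to\infty}\frac1N\ln\Pr\{D_N\in F\}\le-\min\Big\{\frac1\eta,\ \inf_{F^{2\eta}}I\Big\}.$$
Since $I$ has compact sublevel sets, the right side tends to $-\inf_FI$ as $\eta\to0$.

Conversely, if $\mathrm{KL}(Q\|\mathrm P)<1/\eta$, then
$$\Pr\{|D_N-\Delta(Q)|\le3\eta\}\ge\Pr\{|\Delta_\eta(\mathrm P_N)-\Delta_\eta(Q)|<\eta\}-e^{-N/\eta}\ge e^{-N(\mathrm{KL}(Q\|\mathrm P)+o(1))}.$$
This proves the lower bound for open sets. ∎

The upper tail is therefore always that of a single i.i.d. sum, but the summand may lie outside the class. In Example 2.2 it is $\mathbf 1_{[0,p]}$, without centering. The exponent there tends to zero as $\xi\downarrow p$, while Hoeffding's inequality gives every member of $\mathcal F^\pm$ an exponent of at least $2\xi^2$.

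The proof uses only that $D_N$ is a supremum of empirical means. It applies equally to the one-sided gap $\sup_f(\mathrm Ef-\mathrm E_Nf)$ and to gaps with bounded penalties.

### 4.2 Alternative Expression

The best deterministic generalization bound at confidence $1-e^{-cN}$ is
$$\xi_N(c)=\inf\{\xi:\Pr\{D_N>\xi\}\le e^{-cN}\}.$$
In this form there are no exceptional points.

**Theorem 4.2** *For every $\mathcal F$, $\mathrm P$ and $c>0$,*
$$\lim_{N\to\infty}\xi_N(c)=\sup_{g\in\mathcal H}\ \inf_{\theta>0}\frac{c+\ln\mathrm Ee^{\theta g}}{\theta}.$$

**Proof.** Denote the infimum by $\xi_g(c)$ and the supremum by $\xi(c)$. The functions $\xi_g$ are concave with values in $[-1,1]$. They are therefore locally equi-Lipschitz on $(0,\infty)$, and $\xi$ is continuous.

Let $c'>c$. Markov's inequality gives $\Pr\{\mathrm E_Ng>\xi_g(c')\}\le e^{-c'N}$. For $\eta<1/c$ and large $N$, (4) then gives $\xi_N(c)\le\xi(c')+\eta$.

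Let $0<c'<c$ and $x<\xi_g(c')$. Then $\Lambda_g^*(x)\le c'$, so (3) and Cramér's theorem give $\xi_N(c)\ge x$ for large $N$. Let $c'\to c$ and $\eta\to0$. ∎

### 4.3 Finite Sample Sizes

The sample size at which these limits set in depends on the class. Nevertheless, the reduction to one i.i.d. sum can fail at only a bounded number of scales, uniformly over all classes.

**Theorem 4.3** *Let $\theta>0$ and $0<\eta\le1/(\theta+1)$. There is $C'=C'(\theta,\eta)$ such that, for every $\mathcal F$ and $\mathrm P$, all but at most $C'$ powers of two $k$ admit a function $g:\mathcal Z\to[-1,1]$ with*
$$\Pr\{D_k<\mathrm E_kg-\eta\}\le e^{-k/\eta}\qquad\text{and}\qquad\frac1k\ln\mathrm Ee^{\theta kD_k}\le\ln\mathrm Ee^{\theta g}+(\theta+3)\eta.$$

**Proof.** Put $L_k=k^{-1}\ln\mathrm Ee^{\theta kD_k}\in[0,\theta]$. Splitting the sample in two gives $L_{2k}\le L_k$.

Apply Theorem 3.1 to $\mathcal F^\pm$ and put $g_j=\max K_j$. Each $g_j$ satisfies the first inequality by (1). Fix an integer $s$ with $2^s\ge C/\eta$, and let $N=2^sk$. By (2),
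$$e^{NL_N}\le e^{Ck+\theta\eta N}\max_j(\mathrm Ee^{\theta g_j})^N+e^{\theta N-N/\eta}.$$
The last term is at most $1/2$, and the left side is at least $1$. Hence
$$L_N\le\max_j\ln\mathrm Ee^{\theta g_j}+(\theta+2)\eta.$$
Finally, the nonnegative differences $L_{2^i}-L_{2^{i+s}}$ sum to at most $s\theta$. At most $s\theta/\eta$ of them exceed $\eta$. ∎

### 4.4 Faster Rate of Convergence

The exponents $\gamma<2$ of Zhang [2013] do occur, provided deviations are measured from a nonzero limit $\Delta$.

**Example 4.4** Fix $\gamma\in(0,2)$ and put $\alpha=1-\gamma/2$. Let $\mathrm P$ be uniform on $[0,1]$, and let $\chi$ equal $1$ on one half and $-1$ on the other. Put
$$g_s=\tfrac12+\tfrac18(s^\alpha\chi-\alpha s),\qquad s\in[0,1]\cap\mathbb Q.$$
Let $\mathcal F$ consist of the functions $g_s\mathbf 1_U$, where $U$ is a finite union of rational intervals of total length at most $1/4$.

For such a function, $\mathrm Ef-\mathrm E_Nf\le1/4$ and $\mathrm E_Nf-\mathrm Ef\le\mathrm E_Ng_s$. The second bound is approached by shrinking $U$ around the sample. Maximizing over $s$ gives
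$$D_N=\frac12+\frac\gamma{16}(\mathrm E_N\chi)_+^{2/\gamma}.$$
Thus $D_N-\Delta$ has order $N^{-1/\gamma}$, and $I_+(\Delta+t)\sim\frac12(16t/\gamma)^\gamma$ as $t\downarrow0$.

## 5 Covering Numbers and Rademacher Complexities

### 5.1 Growth Rate of the Covering Number

For $X\in\mathcal C$ and $\beta>0$, define
$$m_\beta(X)=\frac\beta2\int_{\mathbb R}\frac{dx}{\cosh^2(\beta\,d(x,X))}=1+\frac\beta2\operatorname{Leb}(X)+\sum_i\tanh\frac{\beta\ell_i}2,\tag{6}$$
where the $\ell_i$ are the lengths of the bounded gaps of $X$. This is the *magnitude* of the metric space $\beta X$ [Leinster, 2013]. The integral form shows that $m_\beta$ increases with $X$ and that
$$|\ln m_\beta(X)-\ln m_\beta(X')|\le2\beta\,d_H(X,X').\tag{7}$$
Comparing $X$ with its two endpoints and with its convex hull gives
$$1+\tanh\frac{\beta\operatorname{diam}X}2\le m_\beta(X)\le1+\frac{\beta\operatorname{diam}X}2.\tag{8}$$

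**Theorem 5.1** *For every $\mathcal F$, $\mathrm P$ and $\xi\in(0,1]$,*
$$\frac1N\ln\mathcal N\big(\mathcal F(\mathbf Z_1^N),\xi\big)\to h(\xi):=\sup_{K\in\mathcal K(\mathcal F),\,\beta>0}\{\mathrm E\ln m_\beta(K(z))-\beta\xi\}$$
*almost surely, and*
$$\frac1N\ln\mathrm E\,\mathcal N\big(\mathcal F(\mathbf Z_1^N),\xi\big)\to\bar h(\xi):=\sup_{K\in\mathcal K(\mathcal F),\,\beta>0}\{\ln\mathrm E\,m_\beta(K(z))-\beta\xi\}.$$

The proof is in Appendix A.3. Each of the two limits is a single optimization over boxes, with no sample size left in it.

### 5.2 Entropy and Rademacher Complexity

The next theorem answers Question Q2 of Zhang [2013] at every fixed accuracy. Entropy does bound the expected Rademacher complexity from below, and no constant factor is lost in the radius.

**Theorem 5.2** *(a) Almost surely and in expectation, $\mathcal R_N(\mathcal F)$ converges to*
$$\mathcal R_\infty=\frac12\sup_{K\in\mathcal K(\mathcal F)}\mathrm E\operatorname{diam}K(z)=\inf\{\xi>0:h(\xi)=0\}.$$

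*(b) With $C=C(\eta)$ as in Theorem 3.1, for all $k\ge1$ and $N\ge Ck$,*
$$\Pr\Big\{\ln\mathcal N\big(\mathcal F(\mathbf Z_1^N),\ \mathrm E\mathcal R_k(\mathcal F)+4\eta\big)>Ck\Big\}\le e^{-N/\eta}+e^{Ck-8\eta^2N}.$$

**Proof.** For a box $K$, let $c_K(z)$ be the midpoint of the convex hull of $K(z)$. Then
$$\sup_{y\in K(\mathbf Z_1^N)}\frac1N\sum_n\sigma_ny_n=\frac1N\sum_n\sigma_nc_K(z_n)+\frac12\mathrm E_N\operatorname{diam}K.\tag{9}$$

For a shattered box, this gives $\mathcal R_N(\mathcal F)\ge\frac12\mathrm E_N\operatorname{diam}K$ almost surely. Outside the exceptional event of Theorem 3.2, it gives
$$\mathcal R_N(\mathcal F)\le\eta+JN^{-1/2}+\tfrac12\max_j\mathrm E_N\operatorname{diam}K_j.$$
The convergence follows. By (8), $\ln m_\beta(X)\le\beta\operatorname{diam}X/2$, with equality to first order as $\beta\to0$. Hence $h(\xi)=0$ exactly when $\xi\ge\mathcal R_\infty$.

For (b), take the boxes of Theorem 3.1. By (1) and (9),
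$$\tfrac12\mathrm E\operatorname{diam}K_j\le\mathrm E\mathcal R_k(\mathcal F)+\eta+e^{-k/\eta}\le\mathrm E\mathcal R_k(\mathcal F)+2\eta.$$
The set $K_j(\mathbf Z_1^N)$ lies within $\frac12\mathrm E_N\operatorname{diam}K_j$ of the vector $(c_{K_j}(z_n))_n$. By Hoeffding's inequality, this radius exceeds its mean by more than $\eta$ with probability at most $e^{-8\eta^2N}$. A union bound and (2) finish the proof. ∎

**Remark 5.3** The number of boxes in Theorem 3.1 must be exponential in $k$. Let $\mathrm P$ be uniform on $n$ points, $\mathcal F=\{0,1\}^n$, $k=100n$ and $\eta\le1/80$. Then $\mathrm E\mathcal R_k(\mathcal F)\le\frac12\sqrt{n/k}=1/20$. Letting $N\to\infty$ in the last proof shows that the $J$ midpoints cover $\mathcal F$ at radius $1/10$ in $L_1(\mathrm P)$. Rounding them gives a cover by Hamming balls of radius $n/5$. Each such ball holds a fraction at most $e^{-0.18n}$ of the cube, so $J\ge e^{k/600}$.

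## 6 Asymptotical Convergence

We can now say what holds under the hypothesis of Theorem 6.1 of Zhang [2013].

**Theorem 6.1** *For every $\mathcal F$ and $\mathrm P$, the probability $\Pr\{D_N>\xi\}$ tends to $0$ if $\xi>\Delta$ and to $1$ if $\xi<\Delta$. Moreover,*
$$\mathcal R_\infty\le\Delta\le2\mathcal R_\infty.$$

**Proof.** The first claim follows from Theorem 4.1(a). The upper bound on $\Delta$ is the standard symmetrization inequality. For the lower bound, split the sample according to the signs $\sigma_n$, into parts of sizes $N_+$ and $N_-$. This gives
$$\mathrm E\mathcal R_N(\mathcal F)\le\frac1N\,\mathrm E\big[N_+D_{N_+}+N_-D_{N_-}\big]+N^{-1/2}\longrightarrow\Delta.\qquad∎$$

In particular, $\Delta=0$ holds if and only if every shattered box is almost everywhere a singleton, and if and only if $h\equiv0$. These are forms of the criteria of Talagrand [1987] and of Vapnik and Chervonenkis [1981].

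For binary classes we obtain an exact relation between the VC entropy and the annealed entropy.

**Corollary 6.2** *Let $\mathcal F$ be $\{0,1\}$-valued and $p=2\mathcal R_\infty$. Then*
$$\frac1N\ln|\mathcal F(\mathbf Z_1^N)|\to p\ln2\quad\text{almost surely},\qquad\frac1N\ln\mathrm E|\mathcal F(\mathbf Z_1^N)|\to\ln(1+p).$$

**Proof.** A ball of radius $\xi$ contains at most $e^{\psi(\xi)N}$ binary vectors, where $\psi(\xi)\to0$ as $\xi\to0$. The two limits are therefore $h(0+)$ and $\bar h(0+)$. A shattered box has $K(z)\subset\{0,1\}$ almost everywhere, and $m_\beta(K(z))$ increases to $|K(z)|=1+\operatorname{diam}K(z)$ as $\beta\to\infty$. Now apply Theorem 5.2(a). ∎

The first limit is Vapnik's theorem recalled in Section 2.3. The second turns the constant-factor comparison of the two entropies in Boucheron et al. [2000] into an asymptotic identity.

## 7 Conclusion

On large samples, every bounded class is approximately a finite union of shattered boxes. These boxes determine the limit of the generalization gap, its full large-deviation rate, the growth of the covering numbers and the limiting Rademacher complexity. The Glivenko–Cantelli theory is the case in which all the boxes are singletons.

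The results concern a fixed accuracy $\eta$. Our proof gives $C(\eta)=e^{O(1/\eta^2)}$ in Theorem 3.1, and we do not know whether a polynomial bound holds.

## Appendix A: Proofs of the Main Results

### A.1 Proof of Theorem 3.1

Fix $0<\eta\le1/8$. We prove the theorem with $8\eta$ in place of $\eta$. All constants below depend only on $\eta$.

Round the functions to a grid $\mathcal V\subset[0,1]$ of $q=\lceil1/\eta\rceil+1$ equally spaced points. This moves each trace by at most $\eta$. It therefore suffices to treat a $\mathcal V$-valued class, and to prove (1) as written and (2) with accuracy $2\eta$ and probability $e^{-N/(8\eta)}$. Call a box *good* if it satisfies (1).

A *labeled point* is a pair $(z,y)\in\mathcal Z\times\mathcal V$. It lies *outside* a box $K$ if $y\notin K(z)$. Let $\nu$ be the product of $\mathrm P$ and the uniform law on $\mathcal V$.

A sequence of labeled points is *consistent* if one $f\in\mathcal F$ agrees with all of its terms. Let $\operatorname{del}$ denote the least number of terms whose deletion makes a sequence consistent. Changing one term changes $\operatorname{del}$ by at most one.

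Put $\tau=\eta/16$. For a probability measure $\pi=p\,\nu$ whose $z$-marginal is at least $\mathrm P/2$, define
$$K_\pi(z)=\{y\in\mathcal V:p(z,y)\ge\tau\}.$$
Since $q^{-1}\sum_yp(z,y)\ge1/2$ almost everywhere, this set is empty only on a null set, where we replace it by $\mathcal V$.

The first lemma passes from random labels to all labels.

**Lemma A.1** *There are $\delta>0$ and an integer $B\ge1$ such that, with $m=Bk$, the box $K_\pi$ is good whenever $\int\operatorname{del}\,d\pi^m\le\delta m$.*

**Proof.** Put $b=\tau e^{-1/\eta}/(2q)$. Choose $\delta<1/2$ with $2(2\delta)^\eta\le b$, and then $B$ with $e^{-2\delta^2B}\le b$.

Draw a sequence from $\pi^m$. By McDiarmid's inequality, outside an event of probability $e^{-2\delta^2m}\le b^k$, it becomes consistent after at most $2\delta m$ marked terms are deleted.

Select $k$ distinct positions uniformly at random. The selected sequence has law $\pi^k$. Outside the above event, any given $j$ of its terms are all marked with probability at most $(2\delta)^j$. Hence
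$$\pi^k\{\operatorname{del}>\eta k\}\le b^k+2^k(2\delta)^{\eta k}\le2b^k.$$

Since $p\ge\tau$ on the box, the expected number of labelings in $K_\pi(\mathbf Z_1^k)$ with $\operatorname{del}>\eta k$ is at most
$$(q/\tau)^k\cdot2b^k\le e^{-k/\eta}.$$
Every other labeling is within $\eta$ of the trace. ∎

The second lemma finds one good box that captures part of any set of consistent sequences that is not too small. The fraction captured depends on $k$ but not on $N$.

**Lemma A.2** *There is $C_0$ such that the following holds for $N\ge C_0k$. Let $U$ be a measurable, permutation-invariant set of consistent sequences of length $N$, with $\nu^N(U)\ge q^{-N}e^{-N/\eta}$. Then there is a good box $K$ such that*
$$\nu^N\{v\in U:\text{at most }\eta N\text{ terms of }v\text{ lie outside }K\}\ge e^{-C_0k}\,\nu^N(U).$$

**Proof.** *Step 1: an exchangeable sequence.* Draw $(V_1,\dots,V_N)$ from $\nu^N$ conditioned on $U$. Let $f$ be the first function, in a fixed enumeration of $\mathcal F$, that agrees with it. Draw an independent sample $z_1',\dots,z_N'$ from $\mathrm P$, and put
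$$V_i'=(z_i',f(z_i')),\qquad W_i=(V_i,V_i').$$
The sequence $(W_i)$ is exchangeable. With $\lambda=\nu\otimes\nu$, its density with respect to $\lambda^N$ is at most $e^{AN}$, where $A=2\ln q+1/\eta$.

For $0\le t<N$, let $\Pi_t$ be the conditional law of $W_{t+1}$ given $W_1,\dots,W_t$, and put
$$a_t=\mathrm E\,\mathrm{KL}(\Pi_t\|\lambda).$$
By exchangeability and the convexity of relative entropy, $a_t$ is nondecreasing. By the chain rule, $\sum_ta_t\le AN$. Thus, with $n=\lfloor(1-\eta/4)N\rfloor$,
$$0\le a_0\le\dots\le a_n\le A':=4A/\eta.$$

Let $m=Bk$ and $\ell=\lceil8A'/\delta^2\rceil$. Take $C_0$ large enough that $\ell m\le\eta N/8$. By the pigeonhole principle, some $t\in\{0,m,\dots,(\ell-1)m\}$ satisfies
$$a_{t+m}-a_t\le\delta^2/8.$$
Fix this $t$ and put $S=(W_1,\dots,W_t)$. Let $\pi_S$ be the average of the two marginals of $\Pi_t$. Since $z_{t+1}'$ is independent of $S$, the $z$-marginal of $\pi_S$ is at least $\mathrm P/2$. Write $K_S=K_{\pi_S}$, using jointly measurable conditional densities.

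*Step 2: the box is usually good.* Let $\mu_S$ be the law of $(W_{t+1},\dots,W_{t+m})$ given $S$. All its marginals equal $\Pi_t$, so
$$\mathrm E\,\mathrm{KL}(\mu_S\|\Pi_t^m)=\sum_{i=t}^{t+m-1}(a_i-a_t)\le m\delta^2/8.$$

Marton's transportation inequality [see Boucheron et al., 2013, Chapter 8] implies the following. If changing one argument changes $G$ by at most one, then
$$\Big|\int G\,d\Pi_t^m-\int G\,d\mu_S\Big|\le\sqrt{m\,\mathrm{KL}(\mu_S\|\Pi_t^m)/2}.$$
Let $G$ be the average of $\operatorname{del}$ over the $2^m$ ways of choosing one labeled point from each of the $m$ pairs. Under $\mu_S$ we have $G=0$, because $f$ agrees with all these points. Also $\int G\,d\Pi_t^m=\int\operatorname{del}\,d\pi_S^m$. Jensen's inequality gives
$$\mathrm E\int\operatorname{del}\,d\pi_S^m\le\delta m/4.$$
By Markov's inequality and Lemma A.1, $K_S$ is good with probability at least $3/4$.

*Step 3: the box usually contains most terms.* For $i>t$, the law of $V_i$ given $S$ is at most $2\pi_S$. The density of $\pi_S$ is below $\tau$ outside $K_S$. Hence $V_i$ lies outside $K_S$ with probability at most $2\tau=\eta/8$.

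Let $T=(W_{t+1},\dots,W_n)$. Let $\mathcal E$ be the event that $K_S$ is good and at most $\eta N/2$ of $V_{t+1},\dots,V_n$ lie outside it. This event is determined by $(S,T)$. By Step 2 and Markov's inequality, it has probability at least $1/2$.

*Step 4: a fixed box.* The mutual information of $S$ and $T$ is at most
$$\mathrm E\,\mathrm{KL}\big(\operatorname{law}(S\mid T)\,\|\,\lambda^t\big)=a_{n-t}+\dots+a_{n-1}\le A't,$$
where the equality uses exchangeability and the chain rule.

Let $p'$ be the probability of $\mathcal E$ when $S$ and $T$ are drawn independently from their own laws. The data processing inequality gives $\frac12\ln(1/p')-\ln2\le A't$. Therefore
$$p'\ge\tfrac14e^{-2A'\ell Bk}\ge e^{-C_0k}$$
if $C_0$ is large enough. So for some fixed value $s$, the box $K_s$ is good and $\Pr\{(s,T)\in\mathcal E\}\ge e^{-C_0k}$.

The number of indices not in $\{t+1,\dots,n\}$ is at most $\eta N/8+\eta N/4+1\le\eta N/2$. Thus $K=K_s$ has the required property. ∎

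**Completion of the proof.** Put $N_0=C_1k$, where the integer $C_1\ge\max\{C_0,2\}$ is chosen below. Start with the set $U$ of all consistent sequences of length $N_0$. While Lemma A.2 applies, take its box and remove from $U$ all sequences with at most $\eta N_0$ terms outside that box.

Each step multiplies the measure of $U$ by at most $1-e^{-C_0k}$. The process therefore stops after
$$J\le2AN_0e^{C_0k}$$
steps. The probability that $\mathbf Z_1^{N_0}$ has a labeling in the remaining set is at most $q^{N_0}\nu^{N_0}(U)\le e^{-N_0/\eta}$. This proves (2) for $N=N_0$.

Choose $C_1$ so large that $Je^{-2\eta^2N_0}\le1/4$ for all $k\ge1$. Let $N\ge N_0$. Permute the sample at random and cut it into $r=\lfloor N/N_0\rfloor$ blocks of length $N_0$. Call a block *bad* if its trace has excess greater than $\eta$ over the union of the boxes. The blocks are independent, and each is bad with probability at most $e^{-N_0/\eta}$.

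Let $\mathcal B$ be the event that some $f$ has distance greater than $2\eta$ from every $K_j(\mathbf Z_1^N)$. Condition on a sample in $\mathcal B$. The distance from $f$ to a box is the average of the numbers $d(f(z_n),K_j(z_n))$. By the inequality of Hoeffding [1963] for sampling without replacement, each block is bad with conditional probability at least $1-Je^{-2\eta^2N_0}\ge3/4$. So at least half of the blocks are bad with conditional probability at least $1/2$. Hence
$$\Pr(\mathcal B)\le2\cdot2^re^{-rN_0/(2\eta)}\le e^{N-N/(4\eta)}\le e^{-N/(8\eta)}.$$
Taking $C\ge C_1$ with $J\le e^{Ck}$ for all $k$ finishes the proof. ∎

### A.2 Proof of Theorem 3.2

For a box $L$, put
$$\rho_k(L)=\mathrm E\operatorname{ex}\big(L(\mathbf Z_1^k),\mathcal F(\mathbf Z_1^k)\big).$$
Cut a sample of size $i\ge k$ into $\lfloor i/k\rfloor$ blocks of length $k$, and choose the worst labeling in each block. This gives
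$$\rho_k(L)\le2\rho_i(L).\tag{10}$$

**Lemma A.3** *Let $L_i$ be boxes with $\rho_k(L_i)\to0$ for every $k$. Then there is a shattered box $K$ such that $\mathrm E\operatorname{ex}(L_i(z),K(z))\to0$ along a subsequence.*

**Proof.** Since $\mathcal C$ is compact, the compactness theorem for Young measures [Valadier, 1990] gives a subsequence and a probability kernel $\kappa_z$ on $\mathcal C$ with
$$\mathrm E\,\phi(z,L_i(z))\to\mathrm E\int\phi(z,X)\,\kappa_z(dX)\tag{11}$$
for every bounded $\phi$ that is measurable in $z$ and continuous in $X$.

The same convergence holds on $\mathcal Z^k\times\mathcal C^k$, with the kernel $\kappa_{z_1}\otimes\dots\otimes\kappa_{z_k}$. Indeed, it holds for products of $k$ test functions by independence, and these products span a dense subspace of $L_1(\mathrm P^k;C(\mathcal C^k))$.

Apply it to the function $\operatorname{ex}(X_1\times\dots\times X_k,\mathcal F(\mathbf Z_1^k))$. The limiting integral is zero. By continuity, for almost every sample this function vanishes whenever $X_n\in\operatorname{supp}\kappa_{z_n}$ for all $n$.

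Let $K(z)$ be the union of the sets in $\operatorname{supp}\kappa_z$. It is compact. It is measurable in $z$, since $d(y,K(z))$ is the $\kappa_z$-essential infimum of $d(y,X)$. Every point of $K(\mathbf Z_1^k)$ lies in one of the products just considered, so $K$ is shattered. Finally, apply (11) to $\phi(z,X)=\operatorname{ex}(X,K(z))$. ∎

**Completion of the proof.** Choose $\alpha\in(0,1)$ with $2\alpha^{\eta/2}\le e^{-2/\eta}$. If $u:\mathcal Z\to[0,1]$ has $\mathrm Eu\le\alpha$, then $\mathrm E\alpha^{-u}\le2$ by convexity. Markov's inequality gives
$$\Pr\{\mathrm E_Nu>\eta/2\}\le e^{-2N/\eta}.\tag{12}$$

The space of boxes is separable for the distance $\mathrm E\,d_H$. Let $K_1,K_2,\dots$ be dense in $\mathcal K(\mathcal F)$. For $i\ge2$, let $\mathcal L_i$ be the finite family given by Theorem 3.1 with $k=i$ and accuracy $1/i$. Its members satisfy $\rho_i(L)\le2/i$.

We claim that, for all large $i$, every $L\in\mathcal L_i$ has an index $j\le i$ with
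$$\mathrm E\operatorname{ex}(L(z),K_j(z))\le\alpha.$$
Otherwise choose a violating box $L_i$ for infinitely many $i$. By (10), Lemma A.3 applies to these boxes. Its shattered box $K$ is within $\alpha/2$ of some $K_j$, which gives a contradiction for large $i$.

Fix such an $i\ge2/\eta$. For large $N$, outside an event of probability $e^{-2N/\eta}$, the boxes in $\mathcal L_i$ cover the trace within $\eta/2$. Also,
$$\operatorname{ex}\big(L(\mathbf Z_1^N),K_j(\mathbf Z_1^N)\big)=\mathrm E_N\operatorname{ex}(L,K_j).$$
By (12), the boxes $K_1,\dots,K_i$ cover the trace within $\eta$ outside an event of probability $(1+|\mathcal L_i|)e^{-2N/\eta}$. This is at most $e^{-N/\eta}$ for large $N$. ∎

### A.3 Proof of Theorem 5.1

We first compute the covering number of one box, by the random coding argument of rate-distortion theory [Berger, 1971].

**Lemma A.4** *Let $X_1,\dots,X_N\in\mathcal C$ and $T=\prod_nX_n$. For all $\beta,\xi>0$,*
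$$\mathcal N(T,\xi)\ge e^{-N\beta\xi}\prod_nm_\beta(X_n).$$
*For every $\eta>0$ there are a finite set $\mathcal T\subset(0,\infty)$ and an integer $N(\eta)$ such that, if $6\eta<\xi\le1$ and $N\ge N(\eta)$, then*
$$\mathcal N(T,\xi)\le e^{2\eta N}\max_{\beta\in\mathcal T}\ e^{-N\beta(\xi-6\eta)}\prod_nm_\beta(X_n).$$

**Proof.** For a finite set $X$, give each $x\in X$ the weight
$$w_\beta(x)=\frac12\Big(\tanh\frac{\beta\ell_-}2+\tanh\frac{\beta\ell_+}2\Big),$$
where $\ell_\pm\in(0,\infty]$ are the lengths of the gaps adjacent to $x$. The weights sum to $m_\beta(X)$. Moreover,
$$\sum_{x\in X}w_\beta(x)e^{-\beta|y-x|}\le1\quad\text{for all }y\in\mathbb R,\ \text{with equality on }X.\tag{13}$$
To see this, consider the function equal to $\cosh(\beta(y-c))/\cosh(\beta\ell/2)$ on each bounded gap of center $c$ and length $\ell$, and to $e^{-\beta d(y,X)}$ elsewhere. Both this function and the left side of (13) are bounded solutions of $\beta^2u-u''=2\beta\sum_xw_\beta(x)\delta_x$, so they coincide.

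*Lower bound.* For finite sets $X_n$, let $\mu_\beta$ be the product of the normalized weights. By (13) and Markov's inequality, every ball of radius $\xi$ has $\mu_\beta$-measure at most $e^{N\beta\xi}/\prod_nm_\beta(X_n)$. This proves the bound for finite sets. Approximation by finite subsets and (7) give the general case.

*Upper bound.* Round each $X_n$ to a subset $X_n'$ of a fixed grid of $q$ points, with $d_H(X_n,X_n')\le\eta$. Define $\mu_\beta$ from the sets $X_n'$.

Fix $y\in\prod_nX_n'$. By (13), we can draw a vector $u$ with independent coordinates and
$$\Pr\{u_n=x\}=w_\beta(x)e^{-\beta|y_n-x|},\qquad x\in X_n'.$$
Let $\varphi(\beta)$ be the mean of $d(u,y)$. It is an average of functions from a finite list that depends only on the grid. Each of them is continuous and tends to zero as $\beta\to\infty$. We can therefore choose $\mathcal T=\{\beta_1<\dots<\beta_r\}$ with $\beta_1=\eta$, depending only on $\eta$, so that $\varphi$ changes by at most $\eta$ between consecutive points and $\varphi(\beta_r)\le\eta$.

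Let $\beta$ be the first point of $\mathcal T$ with $\varphi(\beta)\le\xi-2\eta$. Either $\beta=\eta$ or $\varphi(\beta)\ge\xi-3\eta$. For $N\ge\eta^{-2}$, Chebyshev's inequality gives $|d(u,y)-\varphi(\beta)|\le\eta$ with probability at least $1/2$. On this event, in both cases,
$$d(u,y)\le\xi-\eta,\qquad\beta\,d(u,y)\ge\beta(\xi-4\eta)-\eta.$$
Changing measure to $\mu_\beta$ and using (7), we get
$$\mu_\beta\{u:d(u,y)\le\xi-\eta\}\ge\omega:=\frac12e^{-\eta N}\min_{\beta'\in\mathcal T}\frac{e^{N\beta'(\xi-6\eta)}}{\prod_nm_{\beta'}(X_n)}.$$

Draw $\lceil(N\ln q+1)/\omega\rceil$ independent centers from each $\mu_\beta$ with $\beta\in\mathcal T$. There are at most $q^N$ vectors $y$, so with positive probability each of them is within $\xi-\eta$ of a center. These centers cover $T$ at radius $\xi$, and their number satisfies the stated bound for large $N$. ∎

**Completion of the proof.** A shattered box lies in the trace almost surely. The first part of Lemma A.4 therefore gives both lower bounds, by the strong law for $h$ and by independence for $\bar h$.

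For the upper bounds, take $\eta<\xi/7$ and the boxes of Theorem 3.2. For large $N$, outside an event of probability $e^{-N/\eta}$,
$$\mathcal N\big(\mathcal F(\mathbf Z_1^N),\xi\big)\le\sum_j\mathcal N\big(K_j(\mathbf Z_1^N),\xi-\eta\big)\le e^{2\eta N}\sum_j\sum_{\beta\in\mathcal T}e^{-N\beta(\xi-7\eta)}\prod_nm_\beta(K_j(z_n)).$$
By the Borel–Cantelli lemma and the strong law, the almost sure upper limit is at most $h(\xi-7\eta)+2\eta$.

The exceptional event contributes at most $\lceil1/\xi\rceil^Ne^{-N/\eta}$ to the expected covering number, which is at most $1$ for small $\eta$. Since $\bar h\ge0$, the second upper limit is at most $\bar h(\xi-7\eta)+2\eta$.

Both $h$ and $\bar h$ are convex, and they are finite by (8). They are thus continuous on $(0,\infty)$, and we let $\eta\to0$. ∎

## References

S. Aiyer, Y. Mansour, S. Moran, H. Shao, and T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.

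N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

T. Austin. Multi-variate correlation and mixtures of product measures. *Kybernetika*, 56, 2020.

J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28, 2015.

T. Berger. *Rate Distortion Theory*. Prentice-Hall, 1971.

S. Boucheron, G. Lugosi, and P. Massart. A sharp concentration inequality with applications. *Random Structures Algorithms*, 16, 2000.

S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris*, 334, 2002.

A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

J. Elton. Sign-embeddings of $\ell_1^n$. *Trans. Amer. Math. Soc.*, 279, 1983.

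H. Hatami, S. Janson, and B. Szegedy. Graph properties, graph limits, and entropy. *J. Graph Theory*, 87, 2018.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.

T. Leinster. The magnitude of metric spaces. *Doc. Math.*, 18, 2013.

S. Mendelson and R. Vershynin. Entropy and the combinatorial dimension. *Invent. Math.*, 152, 2003.

A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201, 2015.

J. M. Steele. Empirical discrepancies and subadditive processes. *Ann. Probab.*, 6, 1978.

M. Talagrand. The Glivenko–Cantelli problem. *Ann. Probab.*, 15, 1987.

M. Valadier. Young measures. In *Methods of Nonconvex Analysis*, Lecture Notes in Mathematics 1446. Springer, 1990.

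V. N. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

V. N. Vapnik and A. Ya. Chervonenkis. Necessary and sufficient conditions for the uniform convergence of means to their expectations. *Theory Probab. Appl.*, 26, 1981.

L. Wu. Large deviations, moderate deviations and LIL for empirical processes. *Ann. Probab.*, 22, 1994.

C. Zhang. Bennett-type generalization bounds: large-deviation case and faster rate of convergence. In *UAI*, 2013.
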